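# THE NUMBER OF STEPS IN PATHWISE COORDINATE OPTIMIZATION OF THE ONE-DIMENSIONAL FUSED LASSO

Claude

*Autonomous unpublished manuscript*

We study the pathwise algorithm of Friedman, Hastie, Höfling and Tibshirani for the one-dimensional fused lasso signal approximator with a pure fusion penalty. The algorithm moves at most two adjacent groups at once, and its justification requires small increments of the penalty. We determine how small, and what is gained by moving up to $k$ groups. For $n$ observations of a bounded signal in Gaussian noise, with the final penalty and $k\ge2$ fixed, order $n^{1/k}$ preset steps are necessary and sufficient to reach the exact solution. The order is $n^{1/(k-1)}$ if every intermediate solution must be exact, and $n^{1/(k+1)}$ if only the last must be and the steps may depend on the data. For arbitrary data and increments at most $\delta$, the mean absolute error is at most $28\delta$, and this order is optimal. With $T$ equal increments, however, the largest error can be of order $\delta\min(T,\log n)$. A simpler one-pass rule never exceeds that order.

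*Key words and phrases.* Coordinate descent, fused lasso, continuation, lower bounds.

**1. Introduction.** This paper asks how much work can be saved by following a regularization path with local moves. Our setting is the signal approximation problem

$$
(1)\qquad \hat\beta(t)=\hat\beta(t;y)=\mathop{\rm argmin}_{\beta}\ \tfrac12\sum_{i=1}^n(y_i-\beta_i)^2+t\sum_{i=1}^{n-1}|\beta_{i+1}-\beta_i|,
$$

to be solved at $t=\lambda$. Coordinate descent can stall on (1). Friedman, Hastie, Höfling and Tibshirani (2007), henceforth FHHT, overcome this by also moving pairs of neighbors, raising $t$ in small increments, and permanently merging neighbors that have become equal. They show that an additional lasso penalty can be handled afterwards by soft-thresholding, so we omit it.

Proposition 2 of FHHT justifies the method when the increments are small enough. It does not say how small that is, or what happens otherwise. Later exact methods avoid the question. Hoefling (2010) computes the fusion times directly, in $O(n\log n)$ operations; see also Tibshirani and Taylor (2011). Höfling, Binder and Schumacher (2010) give a coordinate-wise method in which groups can be split again. For a single $t$ there are linear-time algorithms [Davies and Kovac (2001), Johnson (2013)]. Work on path complexity counts the pieces of an exact or approximate path [Mairal and Yu (2012), Bento, Furmaniak and Ray (2018)]. We know of no earlier bound on the number of steps that the FHHT method needs, or on its error for a given increment.

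We answer both questions, for moves of any fixed size $k\ge2$. Table 1 summarizes the first answer. For pairs, an exact solution on a preset grid costs at least order $n^{3/2}$ coordinate updates, and an exact path at least order $n^2$. No fixed move size brings the cost down to linear, even with the best grid for the data at hand.

TABLE 1
*Order of the number of steps that is necessary and sufficient, for a bounded signal in Gaussian noise and fixed $\lambda$ and $k$*

| Required to be exact | Grid | General $k$ | $k=2$ |
|---|---|---|---|
| At every grid point | Preset | $n^{1/(k-1)}$ | $n$ |
| At $\lambda$ | Preset | $n^{1/k}$ | $n^{1/2}$ |
| At $\lambda$ | Data-dependent | $n^{1/(k+1)}$ | $n^{1/3}$ |

We then turn to arbitrary data. Wrong merges are never undone, so one might expect their effects to accumulate. We show that on average they do not. At an individual site they can: with only a logarithmic number of steps, the error can be a constant fraction of $\lambda$.

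**2. Pathwise algorithms with moves of size $k$.** Fix $k\ge2$ and a grid $0=\lambda_0<\cdots<\lambda_T=\lambda$. The algorithm keeps a partition of the sites into intervals, called *blocks*, and a vector $b$ that is constant on each block. Initially $b=y$, with equal neighbors merged.

A *move* chooses a *window* of at most $k$ consecutive blocks. It minimizes the criterion in (1) exactly over their values, holding the others fixed. Step $j$ of a *$k$-algorithm* uses $t=\lambda_j$ and has three parts:

*Descent pass*: Apply a one-block move to each block, from left to right.

*Further moves*: Apply moves in any order, until no move changes $b$.

*Collapse*: Merge all adjacent blocks that have equal values.

The order of the further moves may depend on the data. Only our lower bounds use the descent pass.

The algorithm of Section 3 of FHHT, with fusions tried once descent has stalled, is a 2-algorithm. To see this, suppose that neither member of a pair can be improved alone. Write their criterion as $\phi_1(x_1)+\phi_2(x_2)+t|x_1-x_2|$, with $\phi_1,\phi_2$ strictly convex. If the two values differ, the criterion is locally separable and the pair is already optimal. Suppose both equal $c$. A minimizer with $x_1>x_2$ would minimize $\phi_1(x)+tx$ and $\phi_2(x)-tx$ separately, and the failure of single moves would give $x_1\le c\le x_2$. The case $x_1<x_2$ is symmetric. So the minimizer is fused, and the fusion move finds it.

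**3. Optimality conditions.** Call $u=(u_0,\dots,u_n)$ *admissible* for $b$ at penalty $t$ if $u_0=u_n=0$, $|u_i|\le t$, and $u_i=t\,{\rm sign}(b_{i+1}-b_i)$ whenever $b_{i+1}\ne b_i$. For an interval $A=\{l,\dots,r\}$ put $u[A]=u_r-u_{l-1}$. The subgradient equations are

$$
(2)\qquad \sum_{i\in A}(b_i-y_i)=u[A].
$$

We have $b=\hat\beta(t)$ if and only if some admissible $u$ satisfies (2) for every single site $A$. The result of a move is characterized in the same way, with $A$ ranging over the blocks of its window. In both cases (2) extends to unions by addition. In particular $|\hat\beta_i(t)-y_i|\le2t$, and $|b_i-y_i|\le2\lambda$ as long as site $i$ is a block by itself.

Let $\sigma_i={\rm sign}(b_{i+1}-b_i)$, with $\sigma_0=\sigma_n=0$. For a maximal constant interval $B$ put $\kappa_B=\sigma[B]$, so that $|\kappa_B|\le2$. Then (2) says that $B$ sits at its *target*

$$
(3)\qquad \bar y_B+t\kappa_B/|B|.
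$$

Every value produced by a move is either a neighbor's value or of the form (3). Thus only finitely many vectors can occur in a step. Every change lowers the criterion, so the step terminates.

LEMMA 1. *Let $u,u'$ be admissible for $b,b'$ at the same penalty, and let $A$ be a maximal interval on which $b'-b>M$. Then $u'-u$ is nonpositive at the right end of $A$ and nonnegative at the left end. Consequently:*

(a) *The map $y\mapsto\hat\beta(t;y)$ is nonexpansive in $\ell_1$ and $\ell_\infty$.*

(b) *If $\hat\beta(t)$ is constant on each block, a move at penalty $t$ does not increase $\|b-\hat\beta(t)\|_\infty$.*

PROOF. Across the right end of $A$ the increment of $b'$ is smaller than that of $b$, and across the left end it is larger. The first claim follows because subgradients of $|\cdot|$ are monotone.

For solutions with data $y,y'$, (2) now gives $\sum_A(b'_i-b_i)\le\sum_A(y'_i-y_i)$. Taking $M=0$ or $M=\|y'-y\|_\infty$, and using symmetry, proves (a).

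For (b), let $M$ be the distance before the move and $b'$ its result. A maximal interval with $b'-\hat\beta(t)>M$ is a union of blocks in the window. By (2), the sum of $b'-\hat\beta(t)$ over it is nonpositive, a contradiction. The other sign is symmetric. □

We use the following known fact. The path $\hat\beta(t)$ is continuous and piecewise linear, and neighbors that are equal at some $t$ remain equal for larger $t$ [FHHT, Proposition 2; Hoefling (2010), Theorem 2]. So a jump keeps its sign until its *fusion time*. By (3), its upper side never rises, its lower side never falls, and each coordinate moves at speed at most 2.

Let $s(b)$ interpolate $\sigma$ linearly between the two ends of each maximal constant interval of $b$. Then $s_i-s_{i-1}=\kappa_B/|B|$ for $i\in B$. Integrating $s(\hat\beta(\cdot))$ from $t$ to $t+\delta$ gives a vector that is admissible for $\hat\beta(t+\delta)$ at penalty $\delta$. Its differences are $\hat\beta(t+\delta)-\hat\beta(t)$, and hence

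$$
(4)\qquad \hat\beta(t+\delta;y)=\hat\beta\bigl(\delta;\hat\beta(t;y)\bigr).
$$

This is the known equivalence of (1) with total variation flow [Steidl et al. (2004)].

**4. Exact solutions for noisy data.** Suppose that $y_i=\mu_i+\varepsilon_i$, where $|\mu_i|\le M_0$ and the $\varepsilon_i$ are independent standard normal variables. We call the algorithm *exact at $\lambda_j$* if $b=\hat\beta(\lambda_j)$ after step $j$.

PROPOSITION 1. *There are constants $c,C>0$, depending only on $k,\lambda,M_0$, such that every $k$-algorithm has the following properties for $n\ge k+6$.*

(a) *On any preset grid with $T$ steps, it is exact at $\lambda$ with probability at most $\exp(-cnT^{-k})$. On the equally spaced grid, the probability is at least $1-CnT^{-k}$.*

(b) *The same two bounds hold for exactness at every grid point, with $T^{-k}$ replaced by $T^{-(k-1)}$.*

(c) *Let $T^*$ be the fewest steps in any grid, chosen with knowledge of $y$, on which it is exact at $\lambda$. Then*

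$$
P(T^*\le T)\le4^T\exp(-cnT^{-k}),\qquad ET^*\le Cn^{1/(k+1)}.
$$

*In particular, $P(T^*\le c'n^{1/(k+1)})\to0$ for some $c'>0$.*

These bounds give the operation counts in Section 1. If the output is exact, then neighbors with $|y_{i+1}-y_i|>4\lambda$ were never merged. With probability tending to one, a fixed positive fraction of neighbors are of this kind. Each descent pass then makes order $n$ updates.

4.1. *Two traps.* The lower bounds come from short patterns in the data. We describe each pattern up to addition of a common constant.

A pattern consists of a *core*, with data in $[-2\lambda,2\lambda]$, and two *guard* sites on each side. A *low guard* has its inner value in $[-11\lambda,-10\lambda]$ and its outer value in $[10\lambda,11\lambda]$. A *high guard* has the opposite signs.

For all $t\le\lambda$, the exact solution has jumps of at least $4\lambda$ on both sides of an inner guard site. So merging such a site with a neighbor makes the final output wrong. If this does not happen, the guard stays strictly below (or above) the core for as long as the core sites are unmerged.

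Fix a *cell* $[a,a+\Delta]\subset[0,\lambda]$. A *permanent trap* for this cell has a low guard on the left, a high guard on the right, and core data $0,p,z_1,\dots,z_{k-1},v$, where

$$
\begin{gathered}
2a+\Delta<p<2a+2\Delta,\qquad -2a-\Delta/2<v<-2a-\Delta/4,\\
0>z_1>\cdots>z_{k-1}>-\Delta/(4k).
\end{gathered}
$$

A *temporary trap* has two low guards and core data $p,z_1,\dots,z_{k-1},0$, where

$$
2a+\Delta/2<p<2a+\Delta,\qquad \Delta/(2k)>z_1>\cdots>z_{k-1}>0.
$$

LEMMA 2. *Suppose that $[a,a+\Delta]\subset[\lambda_{j-1},\lambda_j]$. If $y$ contains a permanent trap for this cell, the algorithm merges two of its sites whose values in $\hat\beta(\lambda)$ differ by at least $\Delta/(4k+4)$. If $y$ contains a temporary trap, the algorithm is inexact at some grid point.*

PROOF. We may assume that the inner guards are never merged. Before step $j$, the target $p-2t$ is above its neighbors, and in the permanent trap the target $v+2t$ is below its neighbors. Every other core site has its data value as its target. So moves put core sites at their targets, and no merge occurs in the core.

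Consider the permanent trap. Call its first two core sites $N$ and $P$, and its last one $V$. The mean $m$ of the $k+1$ data values from $P$ to $V$ satisfies $\Delta/(4k+4)<m<p$. The partial sums of $y_i-m$ over these sites start at $p-m<2\lambda$ and then decrease to zero. By (2), $\hat\beta(\lambda)$ is therefore 0 at $N$ and $m$ from $P$ to $V$. We show that step $j$ merges $N$ and $P$.

The descent pass takes $P$ to 0 and $V$ to $z_{k-1}$, and leaves the other core sites in place. Thus $b\le0$ on the core. Suppose that a later move in this step is the first to violate this, and let $A$ be a maximal interval of positive core values. Then $|A|\le k$, and the jump at the left end of $A$ is upward. There are two cases:

- If $V\notin A$, the jump at the right end is downward. Then (2) gives $\sum_Ab_i\le p-2\lambda_j<0$.
- If $V\in A$, the jump at the right end is upward and $P\notin A$. Then (2) gives $\sum_Ab_i=\sum_Ay_i<0$.

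Both are contradictions, so $b\le0$ on the core when the moves end. At that point (2) can be applied to $N$ or $P$ alone. If $b_N<b_P$, it gives $b_N=0$ and so $b_P>0$. If $b_N>b_P$, it gives $b_P\ge p>0$. Hence $b_N=b_P$, and the two sites are merged.

In the temporary trap, step $j$ starts with $b\ge0$ on the core. Suppose a move first creates a negative value, and let $A$ be a maximal interval of negative core values. Since $|A|\le k$, at least one end of $A$ borders a nonnegative core site. Then $u[A]\ge0$, so $\sum_Ab_i\ge\sum_Ay_i\ge0$, a contradiction. Thus $b$ stays nonnegative on the core. But the sum of $\hat\beta(\lambda_j)$ over the core is $p+\sum z_i-2\lambda_j<0$. □

PROOF OF THE LOWER BOUNDS IN PROPOSITION 1. Divide $[0,\lambda]$ into $2T$ cells of length $\Delta=\lambda/(2T)$. For any grid with at most $T$ steps, at least $T$ cells each lie within a single step.

Fix a set of $T$ cells, and take $\lfloor n/(k+6)\rfloor$ disjoint stretches of $k+6$ sites. Let the additive constant of a trap range over $[0,1]$. The permanent traps for one cell then fill a region whose volume is a constant times $\Delta^{k+1}$. These regions lie in a fixed bounded set, where the density of the data is bounded below. They are disjoint for different cells, because $2a<p<2a+2\Delta$.

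So each stretch, independently, is a permanent trap for one of the $T$ cells with probability at least a constant times $T^{-k}$. The probability that none is such a trap is at most $\exp(-cnT^{-k})$. Lemma 2 now gives the bound in (a). A union bound over the at most $4^T$ sets of cells gives the bound in (c). For (b) we use temporary traps, whose volume is a constant times $\Delta^k$. □

4.2. *Matching upper bounds.* Put $\delta=\lambda/T$. An *$r$-string at $t$* is a sequence of $r$ consecutive jumps of $\hat\beta(t)$, each of size at most $16\delta$. We first show that strings are rare, by a small-ball argument of the kind used in smoothed analysis [Spielman and Teng (2004)].

LEMMA 3. *For each $t\le\lambda$, the expected number of $r$-strings at $t$ is at most $C_{r,\lambda}\,n\delta^r$.*

PROOF. A string involves consecutive maximal constant intervals $I_0,\dots,I_r$, of lengths $l_0,\dots,l_r$. Fix these intervals and the signs at their ends.

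By (3), the fitted values are the means $\bar y_{I_h}$ plus constants. These means are independent, with variances $1/l_h$. The probability that all $r$ differences are at most $16\delta$ is therefore at most $\prod_{h=1}^r(13\delta\sqrt{l_h})$.

Within each interval we must also have $|y_{i+1}-y_i|\le4\lambda$. Interval $I_h$ contains $\lfloor l_h/2\rfloor$ disjoint pairs of neighbors. Their differences are independent of each other and of the means. Each satisfies the bound with probability at most $q=P(|N(0,2)|\le4\lambda)<1$.

There are at most $n$ starting positions and $3^{r+2}$ sign patterns. Summing over the lengths proves the lemma, since $\sum_l\sqrt l\,q^{\lfloor l/2\rfloor}<\infty$. □

For $j=1,\dots,T$, *mark* every jump that belongs to a $(k+1)$-string at $(j-1)\delta$. For $j=T$, also mark those that belong to a $k$-string. Start with the equally spaced grid, and add the fusion time of each marked jump if it falls in the corresponding interval $[(j-1)\delta,j\delta]$.

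LEMMA 4. *On this grid every $k$-algorithm is exact at $\lambda$. It is also exact at $j\delta$ whenever there is no $k$-string at $(j-1)\delta$.*

PROOF. We prove by induction that the following hold on reaching $j\delta$:

(i) The blocks are the maximal constant intervals of $\hat\beta(j\delta)$.

(ii) Each block has error at most $2\delta$.

(iii) All jumps of $\hat\beta(j\delta)$ at the ends of an inexact block exceed $12\delta$.

They are clear for $j=0$. Assume them at $(j-1)\delta$, and cut the sites into *clusters* at the exact jumps larger than $12\delta$. By (iii), an inexact block is a cluster by itself.

We go through the grid points up to $j\delta$ in order, checking at each that the collapse gives the exact partition. As long as it does, Lemma 1(b) and the speed bound keep all errors at most $4\delta$. The exact jumps between clusters stay larger than $8\delta$, so the jumps of $b$ there stay nonzero and keep the correct signs. Each cluster therefore behaves as a separate instance of (1), with its end data shifted by $\pm t$. There are three cases.

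CASE 1. *The cluster has at most $k$ blocks.* It fits in one window, so it is exact after each step.

CASE 2. *It has more than $k$ blocks, and all its internal jumps are marked.* It starts exact, and none of its fusion times is interior to a step. Upper sides of jumps never rise and lower sides never fall. So the old signs remain admissible for any mixture of old and new exact block values. Every move thus puts the cluster's blocks in its window at their new exact values, and the cluster is exact after each step.

CASE 3. *Otherwise.* By the marking rule, the cluster has exactly $k+1$ blocks, and any jumps at its ends exceed $16\delta$. It starts exact, so Lemma 1(b), applied to the cluster, keeps its errors at most $2\delta$.

Suppose the moves of a step end with each constant interval of the cluster containing at most $k$ blocks. Each such interval is a window whose end values of $u$ are forced. Their equations (2) fit together, and the cluster is exact.

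The only alternative is that all $k+1$ blocks have a common value $x$. We claim that $\hat\beta$ is then constant on the cluster, so that the merge is correct. If not, we may assume by symmetry that its maximum there exceeds $x$. Let $A$ be a maximal interval of the cluster on which the maximum is attained. It has at most $k$ blocks, so (2) holds on $A$ for $b$, with some $u$. Let $\hat u$ be the vector for $\hat\beta$. At an end of $A$ inside the cluster, $\hat u$ equals $t$ on the left and $-t$ on the right. At an end of the cluster, $\hat u=u$. Thus $\hat u[A]\le u[A]$, which gives $\sum_A(\hat\beta_i-x)\le0$, a contradiction.

At $j\delta$ the jumps at the ends of this cluster still exceed $12\delta$. This completes the induction.

An error can remain only in Case 3. That case requires a $k$-string at $(j-1)\delta$, and the marking rule excludes it for $j=T$. □

PROOF OF THE UPPER BOUNDS IN PROPOSITION 1. By Lemma 3, the expected number of marks is at most a constant times $n(T\delta^{k+1}+\delta^k)$, and so at most $CnT^{-k}$. If there are no marks, the grid of Lemma 4 is equally spaced. This proves (a).

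The probability of a $k$-string at any of $0,\delta,\dots,(T-1)\delta$ is at most $CnT^{1-k}$. Without one there are no marks, and Lemma 4 proves (b).

Finally, $ET^*\le T+CnT^{-k}$ for every $T$. Taking $T=\lceil n^{1/(k+1)}\rceil$ proves (c). □

**5. The average error.** From now on the data are arbitrary. Although exactness needs more steps as $n$ grows, average accuracy does not.

PROPOSITION 2. *Let $\delta$ be the largest increment of the grid. For every $y$, the output of every $k$-algorithm satisfies*

$$
\|b-\hat\beta(\lambda)\|_1\le28\,n\delta .
$$

*For every grid there is a $y$ on which every $k$-algorithm has*

$$
\|b-\hat\beta(\lambda)\|_1\ge\Bigl\lfloor\frac n{k+6}\Bigr\rfloor\frac{\delta}{4k+4}.
$$

The second bound follows from Lemma 2: take the longest step as the cell and repeat a permanent trap. The first is proved in the Appendix. Together they show that, for fixed $k$ and $n\ge k+6$, order $\lambda/\epsilon$ preset steps are necessary and sufficient to guarantee a small mean absolute error $\epsilon$.

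**6. The largest error.** Proposition 2 has no analogue for the maximum norm. A wrongly merged site is carried along by its block, and this can happen again at every step.

PROPOSITION 3. *Consider the equally spaced grid with $\delta=\lambda/T$. Let $T\ge2$ and $n\ge15k$, and put*

$$
m=\min\{T-1,\ \lfloor\log_3(n/(5k))\rfloor\}.
$$

*There is a $y\in[-7\lambda,7\lambda]^n$, with no two consecutive values equal, on which every $k$-algorithm has*

$$
\|b-\hat\beta(\lambda)\|_\infty\ge m\delta/(2k).
$$

For the FHHT algorithm, the error is thus at least $(\lambda-\delta)/4$ on some data set once $n\ge10\cdot3^{T-1}$.

6.1. *The example.* Let $h=\delta/k$ and $a_j=(2j-1)\delta$. Put $y_1=-7\lambda$ and $y_2=0$, and follow these by stages $j=1,\dots,m$. Let $H_j$ consist of site 2 and the stages before $j$, and let $g_j$ be the mean of $y$ on $H_j$. Stage $j$ consists of

- $3^jk$ copies of the pair $(g_j+h+a_j,\ g_j+h-a_j)$, followed by
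- a *cap* of $k$ copies of the pair $(g_j+a_j,\ g_j-a_j)$.

We call the members of a pair *high* and *low*, and their average its *center*. The remaining sites alternate $7\lambda,-7\lambda,\dots$.

We have $|H_j|+2k=1+k(3^j-3+2j)\le2k3^j$. So pairs with center $g_j+h$ make up at least half of $H_{j+1}$, and

$$
(5)\qquad h/2\le g_{j+1}-g_j<h.
$$

Also $|H_{m+1}|+2\le5k3^m\le n$, so at least one site follows the last stage. The data in the stages lie in $[-2\lambda,3\lambda]$. Sites outside $H_{m+1}$ will simply follow their targets, which have absolute value at least $5\lambda$.

PROOF OF PROPOSITION 3. We show by induction that $H_j$ is a block at the start of step $j\le m+1$, and that every other site is unmerged and at its target for $\lambda_{j-1}$. This is clear for $j=1$. Let $j\le m$.

The descent pass moves $H_j$ to $g_j$, since its left neighbor is below $g_j$ and its right neighbor is above. The sites of stage $j$ start at their centers plus or minus $\delta$. As $h<\delta$, the high ones are above $g_j$ and the low ones below.

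A high site is visited with its left neighbor at $g_j$ and its right neighbor lower. Since $0\le y_i-g_j\le2\lambda_j$, it moves to $g_j$ by (2). A low site is visited with its left neighbor at $g_j$ and its right neighbor higher. Since $-2\lambda_j\le y_i-g_j\le0$, it too moves to $g_j$. The pass therefore sets all of $H_{j+1}$ to $g_j$.

In later stages, high and low sites remain at least $\delta$ above and below their centers. Adjacent centers differ by less than $2h\le\delta$. These sites therefore move to their targets without meeting a neighbor.

Next we check that no further move changes $b$. It suffices to solve (2) on any window inside $H_{j+1}$. Admissibility forces $u=\lambda_j$ at both ends of $H_{j+1}$ and allows $|u|\le\lambda_j$ inside. Across a block $B$, the value of $u$ must fall by $\sum_B(y_i-g_j)$. This amount is zero for $H_j$, then alternately $a_j+h$ and $-a_j+h$, and finally $\pm a_j$ in the cap. Note that $a_j+kh=2\lambda_j$.

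- If the window contains $H_j$, the partial sums of these amounts lie in $[0,2\lambda_j]$. We start from $u=\lambda_j$.
- If it contains the last site of $H_{j+1}$, it lies in the cap. We take $u=\lambda_j-a_j$ just after high sites and $u=\lambda_j$ just after low sites.
- Otherwise, every consecutive sum in the window has absolute value at most $2\lambda_j$. Some starting value then keeps $u$ in $[-\lambda_j,\lambda_j]$.

So the collapse forms $H_{j+1}$, and the induction is complete.

Step $m+1$ moves $H_{m+1}$ to $g_{m+1}$, where it stays. By (5), the output has $b_2\ge mh/2$. But $\hat\beta(\lambda)$ jumps upward from site 1 to site 2, so $\hat\beta_2(\lambda)=y_2+u_2-\lambda\le0$. □

6.2. *A rule that attains the bound.* This order of error can be guaranteed without moving even two blocks together. In step $j$ of the *one-pass rule*, we visit the blocks once from left to right and move each toward its target (3) at $t=\lambda_j$. If it reaches the value of a neighbor, we stop and merge them at once. A block formed in this step is not moved until the next one.

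PROPOSITION 4. *On the equally spaced grid, the one-pass rule satisfies, for every $y$,*

$$
\|b-\hat\beta(\lambda)\|_\infty\le\min\{6\lambda,\ 4\delta+8\delta\log n\}.
$$

The proof is in the Appendix. In the example above, each site of stage $j$ reaches $g_j$ before its target or its right neighbor. So the one-pass rule produces the same output there as a $k$-algorithm. For $T\ge2$ and $n\ge30$, its worst-case error therefore has exact order $\delta\min(T,\log n)$. For fixed $k$ and $n\ge15k$, no $k$-algorithm improves on this by more than a constant factor.

**7. Discussion.** The pathwise method of FHHT is a reliable approximation scheme. Its mean absolute error is at most a constant times the increment, whatever the data and the sample size. Exactness is much more expensive, because every local pattern in the signal must be resolved by the same grid. Larger moves lower the exponent of this cost but do not remove it. These are limits of the method, since (1) itself can be solved in linear time.

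Our results assume exact arithmetic, and the constants in Proposition 1 depend on $\lambda$. We have not analyzed the variant, described for images in the Appendix of FHHT, that tries a fusion when only one member of the pair has stalled. Finally, the upper bound of Proposition 4 is proved only for the one-pass rule. We do not know whether every $k$-algorithm also has maximum error $O(\delta\log n)$.

## APPENDIX

**A.1. Proof of the upper bound in Proposition 2.** For admissible $u$, define the residual of a block by $r_B=\sum_B(b_i-y_i)-u[B]$. Let $R(b)$ be the minimum of $\sum_B|r_B|$ over admissible $u$. We first show that all movement is paid for by a decrease in $R$. Similar accounting is familiar for linear systems [Andersen, Chung and Lang (2006)].

LEMMA A.1. *If a move takes $b$ to $b'$, then $R(b')+\|b'-b\|_1\le R(b)$.*

PROOF. Let $u$ attain $R(b)$. At the ends of the blocks that changed value, replace $u$ by a solution of (2) for the move. The resulting $u'$ is admissible for $b'$, and the changed blocks have residual zero.

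Let $A=\{l,\dots,r\}$ be a maximal interval on which $b'-b$ is positive, or one on which it is negative. Subtracting the old residuals from the new and using Lemma 1 gives

$$
\sum_{i\in A}|b'_i-b_i|+|u'_{l-1}-u_{l-1}|+|u'_r-u_r|=\Bigl|\sum_{B\subset A}r_B\Bigr|.
$$

Residuals of unchanged blocks are altered only by the changes of $u$ at the ends of these intervals. Summing over $A$ proves the lemma. □

Let $b^j$ and $R_j$ be the vector and its value of $R$ after step $j$, and put $\delta_j=\lambda_j-\lambda_{j-1}$. Raising the penalty changes $r_B$ by $-\delta_j\kappa_B$. A collapse adds residuals together, and so cannot increase $R$. Hence $R_0=0$ and

$$
(6)\qquad R_j+\|b^j-b^{j-1}\|_1\le R_{j-1}+\delta_j\sum_B|\kappa_B|,
$$

where the sum is over the blocks at the start of step $j$.

Call such a block *transient* if it was formed in step $j-1$ or is absorbed in step $j$. Over the whole run, fewer than $n$ blocks are formed and fewer than $2n$ are absorbed. Transient blocks thus contribute at most $6n\delta$ to the last term of (6), summed over $j$.

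Any other block is at its target both before and after the step. If its $\kappa$ changes to $\kappa'$, then

$$
(7)\qquad |B|(b^j_B-b^{j-1}_B)=\lambda_{j-1}(\kappa'-\kappa)+\delta_j\kappa'.
$$

Call it *quiet* if $\kappa'=\kappa$, and *turned* otherwise. A quiet block contributes equally to both sides of (6).

For a turned block, $\kappa,\kappa'$ both lie in $\{0,\pm2\}$ or both in $\{\pm1\}$. So $|\kappa'-\kappa|\ge2$, and the two terms in (7) do not have opposite signs. Its $\ell_1$ movement is therefore at least $2\lambda_{j-1}$. If $\lambda_{j-1}\ge2\delta$, its term $\delta_j|\kappa|$ is at most half of its movement. The steps with $\lambda_{j-1}<2\delta$ have total length less than $3\delta$, so turned blocks contribute at most $6n\delta$ to the last term of (6) in those steps.

Let $D$ be the total $\ell_1$ movement of transient and turned blocks, summed over the steps. Adding (6) over $j$ gives $D\le12n\delta+D/2$. Hence $D\le24n\delta$.

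We now view the iterates as a perturbed implicit scheme for a contractive flow, as in nonlinear semigroup theory [Crandall and Liggett (1971)]. Put $s=s(b^j)$ and

$$
\eta^j_i=b^j_i-b^{j-1}_i-\delta_j(s_i-s_{i-1}).
$$

The vector $\delta_js$ is admissible for $b^j$ at penalty $\delta_j$, so $b^j=\hat\beta(\delta_j;b^{j-1}+\eta^j)$. By (4) and Lemma 1(a),

$$
\|b^T-\hat\beta(\lambda)\|_1\le\sum_j\|\eta^j\|_1 .
$$

By (7), $\eta^j$ vanishes on quiet blocks, and its norm on a turned block is at most the movement of that block. Every other block present after step $j$ was formed in step $j$ or $j-1$. On such a block the norm is at most the movement plus $2\delta$. Therefore $\sum_j\|\eta^j\|_1\le D+4n\delta\le28n\delta$. □

**A.2. Proof of Proposition 4.** Under the one-pass rule a jump never changes sign. The residual $r_B$ is $|B|$ times the difference between the value of $B$ and its target.

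We claim that $|r_B|\le4\delta(|B|-1)$ at the end of each step. This holds initially. After the next increment, $|r_B|\le4\delta|B|-2\delta$, and moving the block does not increase $|r_B|$. A merge adds residuals, so the new block has $|r_B|\le4\delta|B|-4\delta$. A block that is not merged reaches its target. This proves the claim, and shows that $\ell_B=r_B/|B|$ satisfies $|\ell_B|\le4\delta$ at all times.

Each site thus moves at most $4\delta$ per step. So $\|b-y\|_\infty\le4\lambda$, which gives the bound $6\lambda$.

For the other bound, start with $u=0$ and add $\delta s(b)$ to $u$ at each increment. Then $u$ is always admissible for $b$ at the current penalty. Put $\eta_i=b_i-y_i-(u_i-u_{i-1})$, so that the output equals $\hat\beta(\lambda;y+\eta)$.

The mean of $\eta$ on a block $B$ is $\ell_B$. Increments and moves change $\eta$ by a constant on each block, and merges do not change it. So for the block $B$ containing site $i$, the difference $\eta_i-\ell_B$ changes only at merges. We take these two blocks at a time. When the size of $B$ grows from $w$ to $w'$, the new $\ell_B$ is a weighted average of the two old ones. The change is therefore at most

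$$
8\delta(1-w/w')\le8\delta\log(w'/w).
$$

These bounds sum to at most $8\delta\log n$. Hence $\|\eta\|_\infty\le4\delta+8\delta\log n$, and Lemma 1(a) completes the proof. □

## REFERENCES

ANDERSEN, R., CHUNG, F. and LANG, K. (2006). Local graph partitioning using PageRank vectors. In *Proc. 47th IEEE Symposium on Foundations of Computer Science*.

BENTO, J., FURMANIAK, R. and RAY, S. (2018). On the complexity of the weighted fused lasso. arXiv:1801.04987.

CRANDALL, M. G. and LIGGETT, T. M. (1971). Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.* **93**.

DAVIES, P. L. and KOVAC, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29**.

FRIEDMAN, J., HASTIE, T., HÖFLING, H. and TIBSHIRANI, R. (2007). Pathwise coordinate optimization. *Ann. Appl. Statist.* **1** 302–332.

HOEFLING, H. (2010). A path algorithm for the fused lasso signal approximator. *J. Comput. Graph. Statist.* **19**. arXiv:0910.0526.

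HÖFLING, H., BINDER, H. and SCHUMACHER, M. (2010). A coordinate-wise optimization algorithm for the fused lasso. arXiv:1011.6409.

JOHNSON, N. A. (2013). A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. *J. Comput. Graph. Statist.* **22**.

MAIRAL, J. and YU, B. (2012). Complexity analysis of the lasso regularization path. In *Proc. 29th International Conference on Machine Learning*.

SPIELMAN, D. A. and TENG, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* **51**.

STEIDL, G., WEICKERT, J., BROX, T., MRÁZEK, P. and WELK, M. (2004). On the equivalence of soft wavelet shrinkage, total variation diffusion, total variation regularization, and SIDEs. *SIAM J. Numer. Anal.* **42**.

TIBSHIRANI, R. J. and TAYLOR, J. (2011). The solution path of the generalized lasso. *Ann. Statist.* **39**.
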